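# Multiplicity of the fundamental frequency in statically indeterminate optimal trusses

Claude

*Autonomous unpublished manuscript*

**Abstract** Can one tell from the layout of an optimal truss that its fundamental frequency is multiple? We consider frequency maximization at given volume in any dimension $d\ge2$, for bars of one material with positive density and lumped or consistent mass matrices. For generic node positions we prove that every statically indeterminate optimal design has a multiple fundamental frequency, unless that frequency belongs to a finite set which is independent of the volume and the non-structural masses. The design need not be an extreme point of the optimal solution set. Under the same assumptions, an optimal design which has a simple frequency and reaches every free node is the only optimal design. Examples show that genericity, positive density and the exceptional set are all needed, and that the known bound on higher multiplicities does not extend to non-extreme solutions.

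**Keywords** Multiple eigenvalue · Truss topology optimization · Static determinacy · Generic rigidity

## 1 Introduction

Trusses optimized for their fundamental frequency often have several fundamental modes (Seyranian et al. 1994; Ohsaki et al. 1999; Achtziger and Kočvara 2007). Building on Pataki (1998), Thore (2016) gave a sufficient condition for this: the design is an extreme point of the optimal solution set, and the number of elements containing material exceeds the order of the matrix. For a stable truss the second requirement says that the truss is statically indeterminate, which can be seen in a drawing. The first cannot, and Thore lists its role as an open issue.

We therefore ask which layouts force a multiple eigenvalue by themselves, whatever the bar sizes and the masses carried.

Two earlier lines of work come close to this question. Semi-definite programs with generic data have unique, hence extreme, solutions (Alizadeh et al. 1997). Truss data are far from generic in that sense, since $dN$ coordinates determine the matrices of up to $N(N-1)/2$ bars. For a single static load it is classical that *some* optimal truss is statically determinate (Sved 1954; Dorn et al. 1964; Levy 1985). Indeterminate optima nevertheless occur, and moving the nodes need not remove them. A redundant part which is entirely in tension can dilate uniformly, and by an identity of Maxwell (1870) its material can then be rearranged at no cost.

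We show that the inertia of the bars removes this degeneracy. The main result, Theorem 1, says that for generic nodes and positive density, apart from finitely many frequencies, *every* optimal design with a simple eigenvalue is statically determinate. Conversely, every statically determinate layout occurs with a simple eigenvalue for suitable data. The main work is in Lemma 3, which shows that the first-order effect of the bar mass never cancels on a dilating redundant part. Theorem 2 gives the converse and shows that the hypotheses are needed.

The proofs use two established tools of rigidity theory: the projective invariance of statics (see Izmestiev 2009), and differentiation of the rigidity matrix at a point of maximal rank (see Connelly 2005). For complete graphs, a statement related to the auxiliary Lemma 1 appears in the study of scalings of squared edge lengths by Gkioulekas et al. (2020).

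## 2 Notation and basic facts

A ground structure consists of finitely many nodes $p_i\in\mathbb R^d$, $d\geq 2$, and a set $E$ of bars. Each node is either free or a pinned support, and each bar has at least one free end. A displacement $u\in\mathbb R^n$ assigns a vector $u_i$ to every free node, with $u_i=0$ at the supports. The nodes are *generic* if their coordinates are algebraically independent over $\mathbb Q$. Almost every choice of nodes is generic.

For a bar $e=ij$ of length $l_e$, put

$$
\varepsilon_e(u)=\frac{(u_i-u_j)\cdot(p_i-p_j)}{l_e^2},\qquad
m_e(u)=\alpha\left(|u_i|^2+|u_j|^2\right)+2\theta\,u_i\cdot u_j ,
$$

where $\alpha=\frac12-\theta$. We fix $\theta=0$ (lumped mass) or $\theta=\frac16$ (consistent mass). In both cases $m_e$ is positive definite in $(u_i,u_j)$. With bar volumes $x_e$, unit Young's modulus, density $\rho$ and non-structural mass matrix $M_0\succeq0$, the stiffness and mass matrices are given by

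$$
u^{\mathsf T}K(x)u=\sum_e x_e\varepsilon_e(u)^2,\qquad
u^{\mathsf T}M(x)u=u^{\mathsf T}M_0u+\rho\sum_e x_em_e(u).
$$

The reciprocal of the squared fundamental frequency is

$$
\lambda_1(x)=\inf\{z>0\mid zK(x)-M(x)\succeq0\}.
$$

When it is finite, its multiplicity is

$$
\operatorname{mult}(\lambda_1(x))=\dim\ker\big(\lambda_1(x)K(x)-M(x)\big)-\dim\ker K(x).
$$

For non-singular $K$ these are the maximum eigenvalue of $K^{-1/2}MK^{-1/2}$ and its multiplicity. We study the problem

$$
\min_{x\in\mathcal X}\ \lambda_1(x),\qquad \mathcal X=\Big\{x\ge0\ \Big|\ \sum_e x_e=b\Big\},\quad b>0, \tag{1}
$$

and always assume that its optimal value is finite.

The *layout* of $x$ is $\{e\mid x_e>0\}$. A set $G\subseteq E$ is *stable* if every displacement with zero strain on $G$ vanishes at the nodes of $G$. A *self-stress* of $G$ is a vector $\omega\in\mathbb R^G$ such that

$$
\sum_j\omega_{ij}(p_j-p_i)=0 \tag{2}
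$$

at every free node $i$. Equivalently,

$$
\sum_{e\in G}\omega_el_e^2\,\varepsilon_e(u)=0\quad\text{for all }u. \tag{3}
$$

A stable set is *statically determinate* if it has no non-zero self-stress, and *statically indeterminate* otherwise. If $n_G$ is $d$ times the number of free nodes of $G$, the two cases are $|G|=n_G$ and $|G|>n_G$. When $\rho>0$ and $\lambda_1(x)<\infty$, the layout of $x$ is stable, because $\ker K(x)\subseteq\ker M(x)$.

A *circuit* is a minimal set of bars with a non-zero self-stress. This self-stress is unique up to a factor and is non-zero on every bar. The circuit is *internal* if (2) holds at the supports too. In that case (3) also applies to the field $u_i=p_i$, which gives Maxwell's identity

$$
\sum_e\omega_el_e^2=0. \tag{4}
$$

For generic nodes an internal circuit $C$ has the following properties.

* Every node of $C$ has at least $d+1$ neighbours in $C$. This follows from (2).
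* Deleting a node $k$ leaves $C$ connected. Otherwise the bars meeting one component would be in equilibrium at every node except possibly $k$. Since the bar forces sum to zero, they would be in equilibrium at $k$ too, contradicting minimality.
* If $d=2$, every field with zero strain on $C$ is an infinitesimal rigid motion of its nodes. This is the rigidity of planar circuits, a consequence of Laman's theorem (Graver et al. 1993). It fails for $d\geq3$.

Finally, let $L(p)$ be a matrix with polynomial entries whose rank is maximal at $p$. If $\gamma^{\mathsf T}L(p)=0$ and $L(p)\zeta=0$, then

$$
\gamma^{\mathsf T}(\partial L)\zeta=0 \tag{5}
$$

for every directional derivative $\partial L$ at $p$. To see this, extend $\zeta$ to a smooth null vector near $p$ and differentiate.

## 3 The massless limit

Throughout this section the nodes are generic. Put $P_i=(p_i,1)\in\mathbb R^{d+1}$. Any $d+1$ of these vectors are linearly independent. Equation (2) says that $\sum_j\omega_{ij}P_j$ is a multiple of $P_i$, and the factor is then $\omega_i:=\sum_j\omega_{ij}$.

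A *chart* is a pair $(\ell,Q)$, where $\ell$ is a linear functional on $\mathbb R^{d+1}$ with $\ell_i:=\ell(P_i)\ne0$ for all $i$, and $Q$ is an inner product on $\mathbb R^{d+1}$. It defines a new truss, with nodes $P_i/\ell_i$ in the hyperplane $\ell=1$ and lengths measured by $Q$. Writing $Q_i=Q(P_i,P_i)$ and $\mu_i=Q_i/\ell_i$, these lengths satisfy

$$
\ell_i\ell_j\,l_{ij}^2=\ell_j\mu_i+\ell_i\mu_j-2Q(P_i,P_j). \tag{6}
$$

The self-stresses of the new truss are exactly the vectors $(\ell_i\ell_j\omega_{ij})$ with $\omega$ a self-stress of the original one. Hence circuits, internal circuits and statically determinate sets are the same in all charts.

The self-stress of a circuit, normalized on one bar, is a rational function over $\mathbb Q$ of the node coordinates. So is the displacement of a statically determinate set with prescribed strains $\pm1$. Both functions are regular in every chart. By genericity, *a polynomial identity over $\mathbb Q$ between these quantities and the coordinates holds in every chart if it holds for the original nodes.*

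**Lemma 1** *Let $C$ be a circuit with self-stress $\omega$, and let $\sigma_e\in\{-1,1\}$ satisfy $\sum_{e\in C}\sigma_e\omega_el_e^2=0$. Then $\sigma$ is constant and $C$ is internal.*

*Proof* Put $Y_i=\sum_j\sigma_{ij}\omega_{ij}P_j$. The assumed identity holds in every chart, so by (6)

$$
\sum_i\mu_i\,\ell(Y_i)=2\sum_{ij\in C}\sigma_{ij}\omega_{ij}Q(P_i,P_j).
$$

Let $\ell$ tend to a functional $\ell^0$ which vanishes at $P_i$ and at no other node. Only $\mu_i$ is unbounded, so $\ell^0(Y_i)=0$. Such functionals are dense in the annihilator of $P_i$, and therefore $Y_i$ is a multiple of $P_i$. Thus $(\sigma_e\omega_e)$ satisfies (2) at all nodes, including the supports. Since $C$ is a circuit, this vector is a multiple of $\omega$. $\square$

### 3.1 The first-order mass term

Lemma 1 leaves the possibility of a uniformly dilating internal circuit. To exclude it when the bars have mass, we first show that a function which is affine around each node of a circuit is globally affine. One exceptional node is allowed.

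**Lemma 2** *Let $C$ be an internal circuit and $k$ one of its nodes. Suppose that numbers $f_j$ are given at the nodes of $C$, and linear functionals $\xi_i$ on $\mathbb R^{d+1}$ at its nodes $i\ne k$, such that*

$$
\xi_i(P_j)=f_j\quad\text{whenever } i\ne k\text{ and either }j=i\text{ or }ij\in C. \tag{7}
$$

*Then all the $\xi_i$ are equal.*

*Proof* Regard (7) as a homogeneous linear system in $(\xi,f)$. Its left null space $\mathcal N$ consists of the arrays $(\gamma_{ij})$, supported on the pairs in (7), for which

$$
\sum_j\gamma_{ij}P_j=0\quad(i\ne k),\qquad \sum_{i\ne k}\gamma_{ij}=0\quad(\text{all }j).
$$

The system has maximal rank, since the nodes are generic. Applying (5) to variations of $p_j$ shows that $\sum_i\gamma_{ij}\xi_i$ vanishes on $\mathbb R^d\times\{0\}$. It also vanishes at $P_j$, by (7), so it is zero.

It follows that $(\varphi(\xi_i)\gamma_{ij})\in\mathcal N$ whenever $\gamma\in\mathcal N$ and $\varphi$ is linear. By iteration the same holds for every polynomial $\varphi$. Fix a value $\xi$ taken by the $\xi_i$ and let $A=\{i\ne k\mid\xi_i=\xi\}$. By interpolation, $\mathcal N$ is closed under setting all rows outside $A$ to zero.

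Let $\Omega_{ij}=\omega_{ij}$ for $ij\in C$, $\Omega_{ii}=-\omega_i$, and $\Omega_{ij}=0$ otherwise. This matrix is symmetric and $\sum_j\Omega_{ij}P_j=0$. Hence $(\ell_i\Omega_{ij})\in\mathcal N$ for every functional $\ell$ with $\ell_k=0$. Keep only the rows in $A$ and sum a column $j\notin A\cup\{k\}$. Since $\ell$ is arbitrary, we obtain

$$
\sum_{i\in A}\Omega_{ij}P_i\in\mathbb RP_k .
$$

If $j$ has a neighbour in $A$, this is a non-trivial linear relation, so $j$ has at least $d+1$ neighbours in $A$. By (7), $\xi_j$ and $\xi$ agree at these neighbours. Then $\xi_j=\xi$, a contradiction. As deleting $k$ leaves $C$ connected, $A$ contains every node other than $k$. $\square$

**Lemma 3** *Let $C$ be an internal circuit with self-stress $\omega$, and let $B$ be a statically determinate set containing all bars of $C$ but one. Let $u$ have strain $\sigma_e\in\{-1,1\}$ on each bar of $B$, and strain $1$ on each bar of $C$. Then*

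$$
F:=\sum_{e\in C}\omega_el_e^2\,m_e(u)\ne0 .
$$

*Proof* Suppose that $F=0$. In each chart take the displacement with the same strains on $B$. By (3) and (4) it has strain $1$ on all of $C$, and by genericity $F=0$ in every chart. We reach a contradiction by sending nodes to infinity.

*Step 1: a formula for $F$.* For the moment let $p_i$, $u_i$ and $\omega$ refer to the truss in a given chart, and put $h_i=Q(p_i,p_i)$. The field $u-p$ has zero strain on $C$. The rigidity matrix of $C$, with no node pinned, has its maximal rank $|C|-1$. Thus (5) and (2) give

$$
\sum_j\omega_{ij}(u_j-u_i)=0\quad\text{at every node of }C. \tag{8}
$$

By (2) we have $\sum_j\omega_{ij}l_{ij}^2=\sum_j\omega_{ij}(h_j-h_i)$, so

$$
\sum_{ij\in C}\omega_{ij}l_{ij}^2(u_i+u_j)=\sum_ih_i\sum_j\omega_{ij}(u_j-u_i)=0 .
$$

Adding a constant vector $a$ to all $u_i$ changes $m_{ij}(u)$ by $a\cdot(u_i+u_j)+|a|^2$. By the last equation and (4), *translating $u$ does not change $F$.*

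Expanding $l_{ij}^2=h_i+h_j-2Q(p_i,p_j)$ and using (2) and (8) yields

$$
F=\sum_i|u_i|^2\Big[(2\theta-\alpha)\omega_ih_i+\alpha\sum_j\omega_{ij}h_j\Big]
-4\theta\sum_{ij\in C}\omega_{ij}Q(p_i,p_j)\,u_i\cdot u_j .
$$

From now on $\omega$ is again the self-stress of the original truss. Define a symmetric matrix $\Gamma$ by $\Gamma_{ii}=(2\theta-\alpha)\omega_i$, $\Gamma_{ij}=\alpha\omega_{ij}$ for $ij\in C$, and zero otherwise. Use $Q$ to identify displacements with functionals on $\ker\ell$, and write $u_i$ as the restriction of $\Phi_i/\ell_i$, where $\Phi_i$ is a functional on $\mathbb R^{d+1}$. In the chart, $\omega_{ij}$ and $\omega_i$ are replaced by $\ell_i\ell_j\omega_{ij}$ and $\ell_i^2\omega_i$. Therefore

$$
0=F=\sum_i\frac{(\Gamma\mu)_i}{\ell_i}|\Phi_i|^2
-4\theta\sum_{ij\in C}\frac{\omega_{ij}Q(P_i,P_j)}{\ell_i\ell_j}\langle\Phi_i,\Phi_j\rangle . \tag{9}
$$

Here norms and inner products are those of the restrictions to $\ker\ell$. The formula also holds for any translate of $u$.

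Let $S$ be a set of at most $d$ nodes of $C$, and let $\ell^0$ vanish at these nodes and at no other. Given non-zero numbers $v_s$, $s\in S$, choose a functional $\eta$ with $\eta(P_s)=Q_s/v_s$. Put $v_i=0$ outside $S$, and consider

$$
\ell=\ell^0+\tau\eta,\qquad\tau\downarrow0 .
$$

Then $\mu_s=v_s/\tau$ for $s\in S$, while the other $\mu_i$ converge. Suppose that $\tau^\kappa\Phi_i\to X_i$ at all nodes of $C$, where $\kappa\in\{0,1\}$. Multiplying (9) by $\tau^{2+2\kappa}$ gives in the limit

$$
\sum_{s\in S}\frac{v_s(\Gamma v)_s}{Q_s}|X_s|^2
=4\theta\sum_{\substack{rs\in C\\ r,s\in S}}\frac{\omega_{rs}v_rv_sQ(P_r,P_s)}{Q_rQ_s}\langle X_r,X_s\rangle , \tag{10}
$$

with norms and inner products taken on $H=\ker\ell^0$.

*Step 2: dependence of $u$ on the chart.* Choose the representatives with $\Phi_i(P_i)=0$, so that $\Phi_i=0$ at the supports. By (6) the strain equations read

$$
-\Phi_i(P_j)-\Phi_j(P_i)=\sigma_{ij}\big(\ell_j\mu_i+\ell_i\mu_j-2Q(P_i,P_j)\big),\qquad ij\in B .
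$$

The left-hand side is an invertible linear map which does not depend on the chart. Hence

$$
\Phi=\Lambda(Q)+\sum_k\mu_k\Psi^k(\ell), \tag{11}
$$

where $\Lambda$ and the $\Psi^k$ are linear maps. The term $\Psi^k(\ell)$ is the solution with right-hand side $\sigma_{kj}\ell_j$ on the bars $kj$ and zero on the other bars.

Let $k$ be a node of $C$ and let $\ell_k=0$. Then $\Psi=\Psi^k(\ell)$ satisfies

$$
\Psi_i(P_j)+\Psi_j(P_i)=
\begin{cases}0,& ij\in C,\ i,j\ne k,\\ -\ell_j,& ij\in C,\ i=k.\end{cases} \tag{12}
$$

This includes the bar of $C$ outside $B$. Indeed, both sides of (12) are orthogonal to $\omega$, since $\sum_j\omega_{ij}P_j=\omega_iP_i$, and $\omega$ is non-zero on that bar.

*Step 3: for $d\ge3$, the poles in (11) at nodes of $C$ are translations of $C$.* Fix nodes $k$ and $i$ of $C$, possibly equal, and a neighbour $j\neq k$ of $i$. Apply (10) with $S=\{i,j,k\}$ and $\kappa=1$. By (11),

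$$
X=\sum_{s\in S}v_s\Psi^s(\ell^0),
$$

which does not depend on $Q$. Choose $v$ with $(\Gamma v)_i\ne0$. Such $v$ are dense, because $\Gamma_{ij}\neq0$.

We claim that $X_i$ vanishes on $H$. If not, since $\dim H\ge3$, there is $y\in H$ with $X_i(y)\ne0$ such that $\operatorname{span}(P_i,y)$ contains no other $P_s$, $s\in S$. Take $Q=Q'+\delta I$, where $Q'\succeq0$ has this span as its kernel, and let $\delta\downarrow0$. Then:

* $Q_i$ is of exact order $\delta$, and $Q(P_i,P_s)=O(\delta)$;
* the other $Q_s$ are bounded away from zero;
* every $|X_s|^2$ is $O(\delta^{-1})$;
* $|X_i|^2\ge X_i(y)^2/Q(y,y)$, which is of exact order $\delta^{-1}$.

So the term $s=i$ on the left of (10) is of exact order $\delta^{-2}$, and all other terms are $O(\delta^{-1})$. This is impossible, and the claim follows.

Varying $v$ shows that $\Psi_i^k(\ell^0)$ is a multiple of $\ell^0$. Let $\mathcal L=\{\ell\mid\ell_i=\ell_k=0\}$. By continuity, the quadratic map $\ell\mapsto\Psi^k_i(\ell)\wedge\ell$ vanishes on the hyperplane $\ell_j=0$ of $\mathcal L$. There are at least three choices of $j$, and they give distinct hyperplanes because any four of the vectors $P_s$ are independent. The quadratic map therefore vanishes on all of $\mathcal L$. By linearity, $\Psi_i^k(\ell)=c_i\ell$ on $\mathcal L$ for a constant $c_i$.

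Keeping $k$ fixed, we conclude that there are functionals $\xi_i$ such that, whenever $\ell_k=0$,

$$
\Psi^k_k(\ell)=c_k\ell,\qquad \Psi_i^k(\ell)=c_i\ell+\ell_i\xi_i\quad(i\ne k).
$$

Insert this into $\Psi_i(P_i)=0$ and (12), and compare the coefficients of $\ell_i$ and $\ell_j$. The result is (7), with $f_j=-c_j$ for $j\ne k$ and $f_k=-1-c_k$. By Lemma 2 all the $\xi_i$ equal one functional $\xi$.

The linear map $\ell\mapsto\Psi_i^k(\ell)-c_i\ell-\ell_i\xi$ thus vanishes when $\ell_k=0$, also for $i=k$. It therefore equals $\ell_k\chi_i$ for a fixed functional $\chi_i$. In every chart, and at every node of $C$,

$$
\mu_k\Psi_i^k(\ell)=\mu_kc_i\ell+\mu_k\ell_i\xi+Q_k\chi_i . \tag{13}
$$

The first term vanishes on $\ker\ell$. The second contributes a translation to $u$. The third does not depend on $\ell$.

*Step 4: the contradiction.* Let $rs$ be a bar of $C$. Take $S=\{r,s\}$ and choose $Q$ with $Q(P_r,P_s)=0$. We first show that (10) holds with $\kappa=0$ for a field with strain $1$ on $C$.

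If $d\ge3$, remove from (11) the first two terms of (13), for $k=r$ and for $k=s$. This only translates $u$ on $C$, and the remaining functionals converge as $\tau\downarrow0$.

If $d=2$, the circuit is rigid in every chart. Hence $u_i=(I+J)p_i+a$ on $C$, with $J$ skew-symmetric. In the plane $I+J$ is a similarity, so $F$ is a positive multiple of its value for the pure dilation. Thus (9) holds for the dilation, which is represented by the constant functionals $\Phi_i=Q(P_i,\cdot)$.

In both cases the unit strain gives $|u_r-u_s|\ge l_{rs}$. Moreover, $\tau l_{rs}$ tends to the length of $v_rP_r/Q_r-v_sP_s/Q_s\ne0$. Therefore $X_r$ and $X_s$ do not both vanish on $H$.

Finally take $v_r=1$ and $v_s=\beta$, where $\beta\ne0$ is small and $\beta\,\Gamma_{rs}\Gamma_{rr}\ge0$. Since $\Gamma_{rs}\neq0$, the two numbers

$$
v_r(\Gamma v)_r=\Gamma_{rr}+\beta\Gamma_{rs},\qquad v_s(\Gamma v)_s=\beta(\Gamma_{rs}+\beta\Gamma_{ss})
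$$

are non-zero and have the same sign. The left-hand side of (10) is then non-zero, while the right-hand side is zero. $\square$

## 4 The case of bars with mass

At an optimal design with layout $G$ and a simple eigenvalue, the optimality conditions take the form

$$
\varepsilon_e(u)^2-t\,m_e(u)=w^2,\qquad e\in G, \tag{14}
$$

with $t=\rho/\lambda_1$. Neither $x$ nor $M_0$ appears. We treat (14) as a system of homogeneous polynomial equations in $(u,w)\in\mathbb C^{n_G+1}$.

**Lemma 4** *For generic nodes there is a finite set $T$ such that the following holds for all $t>0$ outside $T$ and all stable $G\subseteq E$.*

*(a) If $G$ is statically indeterminate, then (14) has only the zero solution.*

*(b) If $G$ is statically determinate, then at every non-zero solution the gradients in $u$ of the left-hand sides of (14) are linearly independent.*

*Proof* There are finitely many sets $G$, so we may fix one. Failure of (a) or (b) at $t\in\mathbb C$ means that a polynomial system has a solution in a projective space, or in a product of two such spaces. In (b) the second factor holds the coefficients of a linear relation. By the main theorem of elimination theory, projection along such a space maps closed algebraic sets to closed algebraic sets (Shafarevich 2013, Chap. 1). The set of $t$ at which the assertion fails is therefore finite or all of $\mathbb C$, and we must exclude the latter.

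At $t=0$ a non-zero solution has $w\ne0$, because $G$ is stable. The gradients are then the functionals $\pm2w\,\varepsilon_e$, which are independent when $G$ is statically determinate. This proves (b).

For (a), suppose that there are solutions $(u^\nu,w^\nu)$ of unit norm for a sequence $t_\nu\downarrow0$. A subsequence converges to a non-zero solution for $t=0$. After rescaling we may therefore assume that $w^\nu=1$ and $u^\nu\to u$, with $\varepsilon_e(u)=\sigma_e\in\{-1,1\}$. The vector $u$ is real, since its imaginary part has zero strain. By (14),

$$
\varepsilon_e(u^\nu)=\sigma_e\left(1+\tfrac12t_\nu m_e(u)+o(t_\nu)\right).
$$

Let $C\subseteq G$ be a circuit, and insert this expansion into (3). The terms of order zero give $\sum_{e\in C}\sigma_e\omega_el_e^2=0$. By Lemma 1, $C$ is internal and $\sigma$ is constant on $C$. Changing the sign of $u$ if necessary, we take this constant to be $1$. The terms of order one then give

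$$
\sum_{e\in C}\omega_el_e^2\,m_e(u)=0 .
$$

Delete one bar of $C$ and extend the rest to a maximal subset $B$ of $G$ without self-stress. Then $B$ is statically determinate, and the last equation contradicts Lemma 3. $\square$

**Theorem 1** *Let the nodes be generic, and let $T$ be the finite set of Lemma 4, which depends only on the ground structure and $\theta$. Let $\rho>0$, $b>0$ and $M_0\succeq0$ be arbitrary, and let $x^*$ be any optimal solution to (1) with $\rho/\lambda_1(x^*)\notin T$.*

*(a) If the layout of $x^*$ is statically indeterminate, in particular if it has more than $n$ bars, then*

$$
\operatorname{mult}(\lambda_1(x^*))\ge2 .
$$

*(b) If $\operatorname{mult}(\lambda_1(x^*))=1$, then every other optimal solution uses a free node which $x^*$ does not use. In particular, $x^*$ is the only optimal solution if it reaches all free nodes.*

*Proof* Let $G$ be the layout of $x^*$, and put $\lambda^*=\lambda_1(x^*)$ and $t=\rho/\lambda^*$. Since $G$ is stable, $\ker K(x^*)$ consists of the displacements which vanish at its nodes, and $M_0$ vanishes on this kernel. We may thus delete the other free nodes, after which $K(x^*)\succ0$.

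Suppose that $\lambda^*$ is simple, with eigenvector $u$. It is then a differentiable function of the positive variables, and

$$
\frac{\partial\lambda_1}{\partial x_e}=\frac{\rho\,m_e(u)-\lambda^*\varepsilon_e(u)^2}{u^{\mathsf T}K(x^*)u},\qquad e\in G .
$$

By optimality these derivatives are all equal, so (14) holds for some $w\in\mathbb C$. By Lemma 4(a), $G$ is statically determinate. This proves (a).

For (b), let $y$ be an optimal solution which uses no further free nodes, and put $W(x)=\lambda^*K(x)-M(x)$. Both $W(x^*)$ and $W(y)$ are positive semi-definite. Hence $\bar x=\frac12(x^*+y)$ is optimal, and

$$
\{0\}\ne\ker W(\bar x)=\ker W(x^*)\cap\ker W(y)\subseteq\mathbb Ru .
$$

So $W(y)u=0$ and $\lambda_1(\bar x)$ is simple. By (a) the layout of $\bar x$ has $n_G$ bars, and it therefore equals $G$. Now $(W(y)-W(x^*))u=0$ is a linear relation, with coefficients $y_e-x_e^*$, between the gradients in Lemma 4(b). Thus $y=x^*$. $\square$

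In the two usual formulations of the problem, the exception can be stated in terms of the data.

**Corollary 1** *Let the nodes be generic and let $\rho>0$.*

*(a) For all but finitely many $z>0$ the following holds, simultaneously for all non-zero $M_0\succeq0$. Every statically indeterminate design of minimum volume subject to $\lambda_1(x)\le z$ has a multiple eigenvalue.*

*(b) Fix $M_0\succ0$. For all but finitely many volumes $b$, either (1) has a unique solution, which is statically determinate, or all its solutions have a multiple eigenvalue.*

*Proof* (a) For $0<s<1$ we have $\lambda_1(sx)\le\lambda_1(x)/s$, so a design with $\lambda_1<z$ can be scaled down. A design of minimum volume therefore has $\lambda_1=z$ and solves (1) for its own volume. Theorem 1 applies unless $\rho/z\in T$.

(b) Since $M_0\succ0$, every optimal design reaches all free nodes. For $s>1$ we have $W(sx^*)=sW(x^*)+(s-1)M_0\succ0$. The optimal value is thus strictly decreasing in $b$, and each element of $T$ excludes at most one volume. $\square$

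*Remark* Lemma 4 uses only the non-vanishing of finitely many rational functions of the nodes: minors which fix the ranks, the sums in Lemma 1 which are not identically zero, and the sums in Lemma 3. The results therefore hold for all node positions outside the zero set of one non-zero polynomial.

*Remark* Suppose that non-negative lower bounds and upper bounds on the $x_e$ are added to (1). At an optimum with a simple eigenvalue, (14) still holds for the bars strictly between their bounds. Under the assumptions of Theorem 1, the mode must then vanish at all nodes of any stable, statically indeterminate set of such bars.

### 4.1 Sharpness

The examples all come from the following construction.

**Lemma 5** *Let $\rho\ge0$ and $x\in\mathcal X$ be such that the matrix $D$ of the form $\sum_ex_e(\varepsilon_e^2-\rho m_e)$ is positive definite. Suppose that*

$$
\sum_{k=1}^r\big(\varepsilon_e(u^k)^2-\rho\,m_e(u^k)\big)=1\quad\text{for all }e\in E. \tag{15}
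$$

*Then there is $M_0\succ0$ for which $x$ solves (1), $\lambda_1(x)=1$ and $\operatorname{mult}(\lambda_1(x))\le r$.*

*Proof* Let the columns of $V$ be a basis for the span of the $u^k$, and put

$$
M_0=\tfrac12\left(D+DV(V^{\mathsf T}DV)^{-1}V^{\mathsf T}D\right).
$$

Then $K(x)-M(x)=D-M_0$ is positive semi-definite, and its kernel is the range of $V$. This gives the eigenvalue and its multiplicity. For any $y\in\mathcal X$, (15) implies

$$
\sum_k(u^k)^{\mathsf T}\big(K(y)-M(y)\big)u^k=b-b=0,\qquad \sum_k(u^k)^{\mathsf T}K(y)u^k\ge b .
$$

Hence $\lambda_1(y)\ge1$. $\square$

Say that a ground structure *admits multiplicity at most $r$ at density $\rho$* if, for some $M_0\succ0$, problem (1) has a solution which uses every bar and has $\lambda_1=1$ with multiplicity at most $r$.

**Theorem 2** *Let $d\geq2$ and $\theta=0$.*

*(a) Every statically determinate ground structure which reaches all free nodes admits multiplicity one at all small densities.*

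*(b) There are statically indeterminate ground structures which admit multiplicity one (i) with generic nodes, at $\rho=0$; (ii) with non-generic nodes, at all small $\rho>0$; (iii) with generic nodes, at some $\rho>0$.*

*(c) For every large $N$ there is a ground structure with generic nodes, $n=2dN$, and $N^2+2N$ bars, which admits multiplicity at most $2d(d+3)$ at all small densities.*

*Proof* All ground structures below are stable. For a fixed $x>0$ we therefore have $D\succ0$ when $\rho$ is small, and it remains to solve (15).

(a) For $\rho=0$ take the displacement with unit strains. The implicit function theorem continues this solution to small $\rho$.

(b)(i) Take a complete graph on sufficiently many free nodes, and remove its rigid motions by $d(d+1)/2$ bars to supports. The dilation $u_i=p_i$ of the free nodes, plus a suitable rigid motion, has unit strain in every bar.

(ii) Take one free node $p$ and a vector $v\ne0$. Join $p$ to $d+1$ supports $q\neq p$ on the sphere $|p-q|^2=v\cdot(p-q)$, in directions which span $\mathbb R^d$. The displacement $v$ gives unit strains, and $u=(1-\rho|v|^2/2)^{-1/2}v$ solves (15).

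(iii) Take two free nodes with $|p_1-p_2|=1$, and put $v_1=-v_2=\frac12(p_1-p_2)$. Support each node as in (ii), but with $d$ bars in independent directions, and add the bar $12$. Define $u_1,u_2$ as in (ii), so that (15) holds on the support bars. On the bar $12$ the residual is

$$
R(\rho)=\varepsilon_{12}(u)^2-\rho\,m_{12}(u)-1=-\frac{\rho}{8-\rho}.
$$

Fix a small $\rho_0>0$ with $D\succ0$ on $[0,\rho_0]$. Move $p_1$, together with its supports, slightly towards $p_2$. Then $R(0)>0>R(\rho_0)$. These inequalities and $D\succ0$ survive a further small perturbation to generic nodes, with $v_i$ still defined by unit strain in its $d$ support bars. Hence $R$ has a zero in $(0,\rho_0)$.

(c) Place two clusters of $N$ free nodes near two points a unit distance apart. Join every node $i$ of the first cluster to every node $j$ of the second. Join each free node to its own support by a bar of length $l_i$ close to $1$. Choose all nodes generic. The complete bipartite graph $K_{N,N}$ is generically infinitesimally rigid for large $N$ (Bolker and Roth 1980), and the support bars remove its rigid motions.

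Define numbers $a_i$ at all free nodes, and $z_{ij}$ on the bars between the clusters, by

$$
a_i\Big(\frac1{l_i^{2}}-\frac{\rho d}2\Big)=1,\qquad
2z_{ij}=(a_i+a_j)\Big(1-\frac{\rho d}2\,l_{ij}^2\Big)-l_{ij}^2 .
$$

The terms of $z_{ij}$ without $a_j$ are linear combinations of $1$, $|p_j|^2$ and the coordinates of $p_j$, with coefficients depending on $i$. The same holds for the other terms with $i$ and $j$ interchanged. Hence $z_{ij}=\varphi_i\cdot\psi_j$, where $\varphi_i,\psi_j\in\mathbb R^{2d+4}$ are fixed polynomial functions of $(p_i,a_i,\rho)$ and $(p_j,a_j,\rho)$.

In the limit of collapsed clusters, unit support bars and $\rho=0$, we have $a_i=1$ and constant vectors with $\varphi\cdot\psi=\frac12$. As this product is positive, there is an invertible $L$ with $L^{\mathsf T}L\varphi=\psi$. Both $L\varphi$ and $L^{-\mathsf T}\psi$ then have squared length $\frac12$. Near the limit we can therefore define real vectors in $\mathbb R^{2d+6}$ by

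$$
y_i=\Big(L\varphi_i,\sqrt{a_i-|L\varphi_i|^2},\,0\Big),\qquad
y_j=\Big(L^{-\mathsf T}\psi_j,\,0,\sqrt{a_j-|L^{-\mathsf T}\psi_j|^2}\Big).
$$

This use of two extra coordinates is familiar from bipartite frameworks (Connelly and Gortler 2017). We have $|y_i|^2=a_i$ at all free nodes and $y_i\cdot y_j=z_{ij}$ between the clusters.

For each coordinate $k$ and each standard basis vector $\mathbf e$ of $\mathbb R^d$, take the displacement $u_i=(y_i)_k\,\mathbf e$. There are $2d(d+3)$ of these. On a support bar, (15) is the definition of $a_i$. On a bar $ij$ its left-hand side is

$$
\frac{a_i+a_j-2z_{ij}}{l_{ij}^2}-\frac{\rho d}{2}(a_i+a_j)=1 . \qquad\square
$$

## 5 Discussion

For generic nodes and bars with mass, and outside finitely many frequencies, static indeterminacy alone forces a multiple fundamental frequency at an optimum. Theorem 2(b) shows that none of the three qualifications can be removed. When the frequency is prescribed, as in Corollary 1(a), all three concern only the data.

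The result is relevant to interior-point methods, which typically approach the relative interior of the optimal solution set. If such a method converges to an indeterminate truss under the assumptions of Theorem 1, the limit has a multiple eigenvalue, whether or not the solution is unique.

The two conclusions of Thore (2016, Theorem 1) thus behave differently. For the trusses considered here, the conclusion that the multiplicity exceeds one does not need extremality. The quantitative conclusion does. For $M_0\succ0$, applied to the affine matrix $M(x)-\lambda^*K(x)$, it gives multiplicity at least $m/n$ at an extreme point with $m$ bars. For the designs of Theorem 2(c) this ratio exceeds $N/(2d)$, yet the multiplicity is bounded independently of $N$.

## 6 Future work

Three questions remain open.

(i) Under the assumptions of Theorem 1, does multiplicity two imply the extreme-point bound of $2n-1$ bars? The corresponding bound holds for multiplicity one and fails for some multiplicity not exceeding $2d(d+3)$.

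(ii) How many exceptional frequencies can actually occur? The proof of Lemma 4 counts complex solutions, many of which need not correspond to optimal designs.

(iii) Is there an analogue for continuum finite elements on generic meshes? Uniform dilations are then replaced by all states of constant strain, and the projective argument of Section 3 does not apply directly.
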